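# Exact Approximation Thresholds for Team Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Team Selection problem asks for a nonempty set of experts, of any size, whose averaged forecast has the least squared error on past data. Fazli et al. stated its NP-hardness, using instances in which the experts' errors are nonnegatively correlated. We show that the best polynomial-time approximation ratio for nonnegatively correlated errors is exactly $9/5$, unless P = NP. If the experts are also equally accurate, it is exactly $25/16$. Both lower bounds hold when every error is 0 or 1, and both ratios are attained by deterministic algorithms. We also treat negative correlation. If cancellation can reduce a pooled error to a fraction $\gamma\in(0,1)$ of its uncorrelated value, but no further, the best ratio is exactly $1+1/\gamma$. Finally, we compare these guarantees with the worst-case behavior of earlier heuristics.

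**Keywords:** Team Selection · Opinion Pooling · Quadratic Programming · Hardness of Approximation · Randomized Rounding

## 1 Introduction

A decision maker who has several forecasts of an unknown quantity often uses their average. The quality of this average depends on who is consulted. Experts who share sources and methods tend to make the same mistakes, so a well-chosen group can be much better than the whole crowd or its best individuals.

For example, a company may have recorded its employees' effort estimates for past projects, together with the efforts actually needed. It would like to find the group whose average estimate was most accurate. Fazli et al. (2014) called this the Team Selection problem, and their main theorem is that it is NP-hard. We determine how close to the best team an efficient algorithm can get.

Formally, there are $n$ experts and $k$ past rounds. In round $t$, expert $i$ predicted $y_{it}$ and the outcome was $x_t$. All data are rational. The *error vector* of expert $i$ is $z_i=(y_{it}-x_t)_{t=1}^k$, and these vectors form the *profile*. A *team* is a nonempty set $S$ of experts. Its Sum of Squared Errors (SSE) is

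$$f(S)=\frac{F(S)}{|S|^2},\qquad\text{where}\quad F(S)=\Big\|\sum_{i\in S}z_i\Big\|^2 .$$

The problem is to minimize $f$ over all teams. We write OPT for the minimum. An algorithm has *ratio* $R$ if it always returns a team with $f(S)\le R\cdot\mathrm{OPT}$.

Let $Q$ be the matrix with entries $q_{ij}=\langle z_i,z_j\rangle$. The profile is *nonnegatively correlated* if all $q_{ij}\ge0$. The experts are *equally accurate* if all $q_{ii}$ are equal. The instances in the reduction of Fazli et al. have both properties. More generally, for $0\le\gamma\le1$ we call the profile *$\gamma$-noncancelling* if

$$w^TQw\ \ge\ \gamma\sum_i q_{ii}w_i^2\qquad\text{for all }w\ge0 .$$

Every profile is 0-noncancelling. Taking $w$ with two nonzero entries shows that the 1-noncancelling profiles are exactly the nonnegatively correlated ones.

Our main result is the following table. Each ratio is attained by a deterministic polynomial-time algorithm, and every smaller constant ratio is NP-hard to attain.

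| Profiles | Best ratio |
|---|---|
| Nonnegatively correlated | $9/5$ |
| Nonnegatively correlated and equally accurate | $25/16$ |
| $\gamma$-noncancelling with $0<\gamma<1$, equally accurate or not | $1+1/\gamma$ |

The threshold is discontinuous. It tends to 2 as $\gamma$ increases to 1, and drops to $9/5$ at $\gamma=1$.

We first prove the three lower bounds (Sec. 2). We then give the matching algorithms (Sec. 3). The ratio $9/5$ comes from drawing two independent random sets from a fractional solution and using either their union or their intersection. Last, we compare with earlier heuristics and with the version in which the team size is prescribed (Sec. 4).

### 1.1 Related works

Fazli et al. (2014) reduce from independent set in regular graphs. Their reduction concerns teams of a prescribed size (see Sec. 4.2). They also propose a tabu search and several heuristics, without approximation guarantees.

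Related subset problems have been studied in other settings. Borisovsky et al. (2009) and Eremeev et al. (2017) consider the shortest average under a cardinality restriction. Eremeev et al. (2016) show that minimizing $F(S)/|S|$ is strongly NP-hard and admits no approximation ratio unless P = NP. The latter conclusion also holds for $f$ on unrestricted profiles, since it is NP-complete to decide whether some nonempty subset sums to zero. That argument relies on complete cancellation, and gives no bound for any fixed $\gamma>0$. Gondauri (2026) proves NP-completeness for equally weighted portfolios of prescribed size in a one-factor model with positive loadings. Zhang et al. (2006) apply a semidefinite relaxation to ensemble pruning. We know of no earlier approximation threshold for Team Selection on any class in the table.

The closest tight result concerns sums of squared loads in congestion games. There, randomized rounding gives a factor of 2 (see Makarychev and Sviridenko, 2018), and Paccagnan and Gairing (2021) prove that this is optimal, using the partition systems of Feige (1998). Our Lemma 1 is a version of that construction which controls sets of every size at once. This is needed because an algorithm for Team Selection may change the size of the team. Indeed, our results show that the factor 2 is not the threshold here.

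Several standard ideas enter our algorithms. Strengthening a convex quadratic relaxation by a linear diagonal term appears in Skutella (2001), and the convex lower bound for a product is due to McCormick (1976). Lemma 4 derandomizes the sampling method of Brewer (1975). The variance bound behind it is known for other sampling designs (Gabler, 1981; Chauvet and Ruiz-Gazen, 2017); see Pinasco (2026) for recent sharp bounds for vectors in the unit ball. The main new ingredients are the union–intersection rounding and the constructions that match it.

## 2 NP-Hardness of Approximation

Team Selection is the problem

$$\text{minimize }\ \frac{p^TQp}{(\sum_i p_i)^2}\qquad\text{subject to }\ p\in\{0,1\}^n,\ p\ne0 .$$

Any rational vectors $z_i$ define an instance, by taking all outcomes to be 0. So a reduction only has to specify errors. We call a round *private* to an expert if all other experts have error 0 in it. We also write

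$$f_0(S)=\frac1{|S|^2}\sum_{i\in S}q_{ii}$$

for the SSE that $S$ would have if its members' error vectors were orthogonal.

**Theorem 1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate Team Selection within*

*(a) $9/5-\varepsilon$, when all errors are 0 or 1;*

*(b) $25/16-\varepsilon$, when all errors are 0 or 1 and the experts are equally accurate;*

*(c) $1+1/\gamma-\varepsilon$, for each fixed $0<\gamma<1$, when the profile is $\gamma$-noncancelling and the experts are equally accurate.*

*Moreover:*

*(d) For every fixed $M\ge1$ and $0<\varepsilon<1$, on unrestricted profiles it is NP-hard to find a team $S$ such that $f(S)\le Mf(T)+(1-\varepsilon)f_0(T)$ for all teams $T$.*

We reduce from Label Cover. An instance consists of a simple bipartite graph with sides $U$ and $V$, label sets $A$ and $B$, and a map $\pi_{uv}:A\to B$ for each edge $uv$. All vertices of $U$ have the same degree, and all vertices of $V$ have degree $\Delta$. A labeling assigns $\alpha_u\in A$ to each $u\in U$ and $\beta_v\in B$ to each $v\in V$. It *satisfies* the edge $uv$ if $\pi_{uv}(\alpha_u)=\beta_v$.

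We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; for the regular form, Feige, 1998).

> For every $\delta>0$ there are constants $|A|$, $|B|$ and $\Delta$ for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies every edge, from *no-instances*, where every labeling satisfies at most a $\delta$ fraction of the edges.

Fix an integer $r\ge8$, and put $\eta=1/r$ and $\delta=\eta^5$. Taking disjoint copies preserves both cases, so we may assume that $N=|U|$ is a multiple of $6r^5$.

All our instances share a common core. For every $v\in V$ and every map $\omega$ from $B$ to the neighbors of $v$, create two identical rounds $(v,\omega)$. There are $K=2|V|\Delta^{|B|}$ such *core rounds*. For every $e=(u,\alpha)\in U\times A$, create a *label expert*, and define

$$h_e(v,\omega)=\begin{cases}1&\text{if $uv$ is an edge and }\omega(\pi_{uv}(\alpha))=u,\\0&\text{otherwise.}\end{cases}$$

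Expectations in this section are over a uniformly random core round. We have $\mathbb E h_e=\deg(u)/(|V|\Delta)=1/N$. Thus each $h_e$ has exactly $\ell=K/N$ ones, and $\ell$ is even. For a set $T$ of label experts, put

$$L=\sum_{e\in T}h_e,\qquad b=\frac{|T|}{N}=\mathbb EL,\qquad H(T)=\mathbb EL^2 .$$

**Lemma 1.** *In a yes-instance, some set $T$ has $b=1$ and $H(T)=1$. In a no-instance, every set $T$ satisfies*

$$H(T)\ge(1-\eta)(b^2+b).$$

*Proof.* Given a labeling that satisfies every edge, take $T=\{(u,\alpha_u):u\in U\}$. In round $(v,\omega)$, the only member with $h_e=1$ is the one with $u=\omega(\beta_v)$. So $L$ is identically 1.

Now consider a no-instance. Since $L$ takes nonnegative integer values, $H(T)\ge b$. This proves the claim when $b\le\eta$, so assume $b>\eta$.

Let $T_u=\{\alpha:(u,\alpha)\in T\}$. In round $(v,\omega)$ and for $\beta\in B$, let $X_\beta$ be the number of $\alpha\in T_u$ with $\pi_{uv}(\alpha)=\beta$, where $u=\omega(\beta)$. Then $L=\sum_\beta X_\beta$, and the $X_\beta$ are independent once $v$ is fixed. Define

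$$\mu_v=\mathbb E[L\mid v],\qquad \theta_v=\max_\beta\Pr[X_\beta\ne0\mid v],\qquad\theta=\mathbb E\,\theta_v .$$

We first bound $\theta$. Give each $v$ a label $\beta_v$ that attains the maximum. Then $\theta$ is the fraction of edges $uv$ with $\beta_v\in\pi_{uv}(T_u)$. The average of $|T_u|$ is $b$, and the vertices of $U$ have equal degrees. So at most an $\eta^2b$ fraction of the edges have $|T_u|>\eta^{-2}$.

Give each $u$ a uniformly random label from $T_u$, or any label if $T_u$ is empty. The expected fraction of satisfied edges is at least $\eta^2(\theta-\eta^2b)$, and it is at most $\delta=\eta^5$. Hence

$$\theta\le\eta^2b+\eta^3\le2\eta^2b. \tag{1}$$

Next, condition on $v$. By Cauchy–Schwarz, $(\mathbb EX_\beta)^2\le\theta_v\,\mathbb EX_\beta^2$. Therefore

$$\operatorname{Var}X_\beta\ge(1-\theta_v)\,\mathbb EX_\beta^2\ge(1-\theta_v)\,\mathbb EX_\beta .$$

We sum over $\beta$, using independence. Since $\theta_v\mu_v\le\eta\mu_v^2+\theta_v^2/(4\eta)$ and $\theta_v\le1$, we get

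$$\mathbb E[L^2\mid v]\ \ge\ \mu_v^2+(1-\theta_v)\mu_v\ \ge\ (1-\eta)\mu_v^2+\mu_v-\frac{\theta_v}{4\eta}.$$

Average over $v$. By $\mathbb E\mu_v^2\ge b^2$ and (1), this gives $H(T)\ge(1-\eta)b^2+b-\eta b/2$, which implies the claim. ∎

The core alone gives no gap, because $(b^2+b)/b^2$ tends to 1 for large teams. We therefore add a limited number of further experts, called *anchors*. They improve a team of the intended size, but their effect is diluted in a much larger one.

*Proof of Theorem 1.* Put $\rho=K/N^2$. For a team $S$, let $T$ be its set of label experts, with $|T|=bN$. For fixed $r$, each construction below takes polynomial time.

**(a)** Label expert $e$ has errors $h_e$ in the core rounds. Add $N/2$ anchors. Each has error 1 in $\ell/2$ new private rounds, and error 0 elsewhere. If $S$ contains $aN$ anchors, then $0\le a\le1/2$ and

$$f(S)=\rho\,\frac{H(T)+a/2}{(a+b)^2}.$$

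In a yes-instance, take all anchors and the set from Lemma 1. This gives $\mathrm{OPT}\le\rho\cdot\frac{5/4}{9/4}=\frac59\rho$.

For a no-instance, note that $a\le1/2$ implies

$$b^2+b+a/2\ \ge\ b^2+2ab+a^2=(a+b)^2 .$$

By Lemma 1, $\mathrm{OPT}\ge(1-\eta)\rho$. The two bounds differ by a factor of $\frac95(1-\eta)$, which exceeds $9/5-\varepsilon$ for large $r$.

**(b)** Use $2N/3$ anchors instead, each with error 1 in $\ell$ private rounds. Every expert now has $q_{ii}=\ell$. If $S$ contains $aN$ anchors, then $0\le a\le2/3$ and

$$f(S)=\rho\,\frac{H(T)+a}{(a+b)^2}.$$

In a yes-instance, $\mathrm{OPT}\le\rho\cdot\frac{5/3}{25/9}=\frac35\rho$.

For a no-instance, note that $a\le2/3$ implies

$$b^2+b+a\ \ge\ b^2+\tfrac32a(a+b)\ =\ \tfrac{15}{16}(a+b)^2+\tfrac1{16}(b-3a)^2 .$$

So $\mathrm{OPT}\ge\frac{15}{16}(1-\eta)\rho$. The two bounds differ by a factor of $\frac{25}{16}(1-\eta)$.

**(c)** Here we use negative correlation to force the size of the team. Fix a rational $\sigma\in[0,1]$. Let $\tilde h_e$ be obtained by subtracting $(1-\sigma)/N$ from every coordinate of $h_e$. For weights $w_e\ge0$, put $L_w=\sum_ew_eh_e$. Then

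$$\Big\|\sum_ew_e\tilde h_e\Big\|^2=K\Big(\mathbb EL_w^2-(1-\sigma^2)(\mathbb EL_w)^2\Big)\ \ge\ \sigma^2K\,\mathbb EL_w^2\ \ge\ \sigma^2\ell\sum_ew_e^2. \tag{2}$$

In particular, all $\tilde h_e$ have the same squared norm $\ell'$, and $\sigma^2\ell\le\ell'\le\ell$.

Use $N/r$ anchors and four groups of rounds.

1. In the core rounds, label expert $e$ has errors $\tilde h_e$, and the anchors have error 0.
2. Each anchor has $K$ private rounds, in which its errors are a copy of one fixed vector $\tilde h_e$.
3. In $K$ further rounds, every label expert has error $r/N$ and every anchor has error $-r^2/N$.
4. Each label expert has $(r^2-1)K$ private rounds with error $r/N$.

Every expert has $q_{ii}=\ell'+Kr^4/N^2$. As $N\ge r^5$, this is at most $(1+1/r)\ell$. By (2), groups 1 and 2 alone give $w^TQw\ge\sigma^2\ell\|w\|^2$ for all $w\ge0$. So the experts are equally accurate, and the profile is $\gamma$-noncancelling whenever

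$$\sigma^2\ge\gamma(1+1/r). \tag{3}$$

In a yes-instance, let $S^*$ consist of all anchors and the set from Lemma 1. The four groups contribute to $F(S^*)$ at most $\sigma^2K$, $K/r$, $0$ and $K/r$, respectively. Since $|S^*|=(1+1/r)N$,

$$f(S^*)\le(\sigma^2+2/r)\rho,\qquad f_0(S^*)\le\rho. \tag{4}$$

In a no-instance, we claim that every team satisfies

$$f(S)\ge\Lambda_r\,\rho,\qquad\text{where}\quad\Lambda_r=\frac{\sigma^2-\frac1r+\frac{r-1}{r+4}}{(1+2/r)^2}\in(0,2). \tag{5}$$

Suppose $S$ contains $sN/r$ anchors, where $0\le s\le1$. Then $|S|=(b+s/r)N$, and group 3 contributes $Kr^2(b-s)^2$ to $F(S)$. If $r|b-s|\ge2(b+s/r)$, then $f(S)\ge4\rho$ and (5) holds. Otherwise,

$$(r-2)b<(r+1)s\qquad\text{and}\qquad(r-1)s<(r+2)b .$$

As $r\ge8$, these give $0<b\le1+4/r$ and $s\le2b$. Thus $|S|\le(1+2/r)bN$. By the identity in (2) and Lemma 1, group 1 contributes at least

$$K\Big[\big(\sigma^2-\tfrac1r\big)b^2+\big(1-\tfrac1r\big)b\Big]\ \ge\ Kb^2\Big[\sigma^2-\tfrac1r+\tfrac{r-1}{r+4}\Big].$$

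This proves (5).

Choose $\sigma$ with $\gamma<\sigma^2\le1$ and $1/\sigma^2>1/\gamma-\varepsilon$. As $r$ grows, (3) eventually holds, and the gap $\Lambda_r/(\sigma^2+2/r)$ tends to $1+1/\sigma^2$. This proves (c).

**(d)** Use the construction of (c) with $\sigma=0$. In a yes-instance, (4) shows that the required team has SSE at most $(2M/r+1-\varepsilon)\rho$. For large $r$ this is below the bound (5) for no-instances, since $\Lambda_r\to1$. ∎

## 3 Union–Intersection Rounding

We now match each part of Theorem 1. A fractional team of size $m$ is a point of

$$P_m=\Big\{p\in[0,1]^n:\sum_ip_i=m\Big\}.$$

A convex quadratic function with rational coefficients can be minimized exactly over a rational polytope in polynomial time, with a rational minimizer (Kozlov et al., 1980). All our relaxations are of this kind.

For $\xi\in[0,1]^n$, consider the random set $S$ that contains each expert $i$ independently with probability $\xi_i$. The expectations of $F(S)$ and $|S|^2$ are

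$$C(\xi)=\sum_iq_{ii}\xi_i+\sum_{i\ne j}q_{ij}\xi_i\xi_j,\qquad D(\xi)=\sum_i\xi_i+\sum_{i\ne j}\xi_i\xi_j\ \ge\ \Big(\sum_i\xi_i\Big)^2 .$$

Sums over $i\ne j$ are over ordered pairs. The method of conditional expectations turns such a random set into a team.

**Lemma 2.** *Given a nonzero rational $\xi\in[0,1]^n$, one can find in polynomial time a team $\mathrm{Round}(\xi)$ with SSE at most $C(\xi)/D(\xi)$.*

*Proof.* Let $c$ be the initial value of $C(\xi)/D(\xi)$, and put $G=C-cD$. The function $G$ is affine in each coordinate, and $G(0)=0$. We round the fractional coordinates one at a time, keeping $\xi\ne0$ and $G(\xi)\le0$.

If setting the coordinate to 1 gives $G\le0$, we do so. Otherwise, setting it to 0 gives $G<0$, so the resulting vector is nonzero. At the end, $\xi$ is the indicator vector of a team with $F(S)\le c|S|^2$. ∎

We do not round a fractional team $p$ directly. For $0\le\tau\le2$, define $p^{(\tau)}\in[0,1]^n$ by

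$$p^{(\tau)}_i=p_i^2+\tau\,p_i(1-p_i).$$

If two sets are drawn independently from $p$, then $p^{(0)}$ describes their intersection and $p^{(2)}$ their union. For $p\in P_m$ we have

$$\sum_ip_i^{(\tau)}=m\big(\lambda+\tau(1-\lambda)\big),\qquad\text{where}\quad\lambda=\frac1m\sum_ip_i^2\in(0,1]. \tag{6}$$

In particular, $p^{(\tau)}\ne0$.

For nonnegatively correlated profiles we use the relaxation

$$\Phi(p)=\frac23\,p^TQp+\frac13\sum_iq_{ii}p_i+\frac13\sum_{i\ne j}q_{ij}\max(0,\,p_i+p_j-1).$$

At the indicator vector of a set $S$, it equals $F(S)$. Since $q_{ij}\ge0$, each maximum can be replaced by a variable $v_{ij}\in[0,1]$ with $v_{ij}\ge p_i+p_j-1$. Minimizing $\Phi$ over $P_m$ is therefore a convex quadratic program.

> **Algorithm 1. Union–Intersection Rounding**
>
> **Input:** a nonnegatively correlated profile.
> **Output:** a team.
>
> 1. For each $m=1,\dots,n$:
>    - find $p$ minimizing $\Phi$ over $P_m$;
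>    - record the teams $\mathrm{Round}(p^{(0)})$ and $\mathrm{Round}(p^{(2)})$.
> 2. Return the recorded team with the least SSE.

The intersection concentrates on the experts about whom the relaxation is certain. The union enlarges the uncertain part of the team, which averages out its rounding error. The next lemma shows that one of the two is always good.

**Lemma 3.** *If all $q_{ij}\ge0$, then every $p\in P_m$ satisfies*

$$5C(p^{(0)})+C(p^{(2)})\le6\,\Phi(p),\qquad 5D(p^{(0)})+D(p^{(2)})\ge\tfrac{10}3m^2 .$$

*Proof.* For the first inequality we compare the coefficients of each $q_{ij}$. The coefficient of $q_{ii}$ is $4p_i^2+2p_i$ on both sides. For $i\ne j$, write $a=p_i$ and $b=p_j$. The coefficient on the left is

$$5a^2b^2+ab(2-a)(2-b)=4ab+2ab(3ab-a-b),$$

and on the right it is $4ab+2\max(0,a+b-1)$. So it suffices to prove

$$ab(3ab-a-b)\le\max(0,\,a+b-1).$$

Put $c=\sqrt{ab}\le1$. Since $a+b\ge2c$, the left side is at most $c^3(3c-2)$. If $c\le2/3$, this is nonpositive. Otherwise,

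$$c^3(3c-2)\le3c-2\le2c-1\le a+b-1 .$$

For the second inequality, (6) gives

$$\frac{5D(p^{(0)})+D(p^{(2)})}{m^2}\ \ge\ 5\lambda^2+(2-\lambda)^2=6\big(\lambda-\tfrac13\big)^2+\tfrac{10}3 .\qquad∎$$

**Theorem 2.** *On nonnegatively correlated profiles, Team Selection has a deterministic polynomial-time algorithm with ratio $9/5$. If the experts are also equally accurate, it has one with ratio $25/16$.*

*Proof.* Let $S^*$ be an optimal team. Put $m=|S^*|$ and $F^*=F(S^*)=m^2\,\mathrm{OPT}$. In iteration $m$ of Algorithm 1 we have $\Phi(p)\le F^*$. By Lemmas 2 and 3, one of the two recorded teams has SSE at most

$$\min_{\tau\in\{0,2\}}\frac{C(p^{(\tau)})}{D(p^{(\tau)})}\ \le\ \frac{5C(p^{(0)})+C(p^{(2)})}{5D(p^{(0)})+D(p^{(2)})}\ \le\ \frac{6F^*}{\frac{10}3m^2}\ =\ \frac95\,\mathrm{OPT}.$$

Now suppose that $q_{ii}=q$ for all $i$. We change each iteration as follows. Let $p$ minimize $p^TQp$ over $P_m$, compute $\lambda$ from (6), and record $\mathrm{Round}(p^{(\tau)})$ for

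$$\tau=\begin{cases}2&\text{if }\lambda\le2/5,\\[2pt] \dfrac{5\lambda}{5\lambda-1}&\text{if }\lambda>2/5.\end{cases}$$

Here $5/4\le\tau\le2$, so $p^{(\tau)}_i\le\tau p_i$. Put $s=\lambda+\tau(1-\lambda)$.

For $m=|S^*|$ we have $p^TQp\le F^*$. Nonnegative correlation also gives $qm\le F^*$. The off-diagonal part of $p^TQp$ is $p^TQp-q\lambda m$, so

$$C(p^{(\tau)})\ \le\ qms+\tau^2\big(p^TQp-q\lambda m\big)\ \le\ \tau^2F^*+qm\,(s-\tau^2\lambda),$$

while $D(p^{(\tau)})\ge s^2m^2$.

If $\lambda\le2/5$, then $s=2-\lambda$ and $s-\tau^2\lambda=2-5\lambda\ge0$. Using $qm\le F^*$, the ratio is at most

$$\frac{6-5\lambda}{(2-\lambda)^2}=\frac{25}{16}-\frac{(5\lambda-2)^2}{16(2-\lambda)^2}\le\frac{25}{16}.$$

If $\lambda>2/5$, then $s=4\tau/5$ and

$$s-\tau^2\lambda=-\frac{\tau(5\lambda-2)^2}{5(5\lambda-1)}\le0 .$$

So the ratio is at most $\tau^2/s^2=25/16$. ∎

The critical values $\lambda=1/3$ and $\lambda=2/5$ are exactly the fractions of anchors in the good teams of Theorem 1(a) and (b).

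When negative correlation is allowed, Theorem 1(c) shows that changing the size no longer helps in the worst case. A rounding that preserves the size then suffices. We include a proof in order to have a deterministic algorithm.

**Lemma 4.** *For any profile and any rational $p\in P_m$, one can find in polynomial time a team $S$ of size $m$ with $F(S)\le p^TQp+\sum_iq_{ii}p_i$.*

*Proof.* We maintain a set $S$, initially empty, and weights $p_j\in[0,1]$ for $j\notin S$, with total $m'=m-|S|$. Define

$$\Psi=\Big\|\sum_{i\in S}z_i+\sum_{j\notin S}p_jz_j\Big\|^2+\min_{c\in\mathbb R^k}\sum_{j\notin S}p_j\|z_j-c\|^2 .$$

Taking $c=0$ shows that $\Psi$ is initially at most the claimed bound. When $m'=0$, it equals $F(S)$. It remains to show that, while $m'\ge1$, we can add an expert without increasing $\Psi$.

If some $p_i=1$, move $i$ into $S$. The first term is unchanged and the second does not increase.

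Otherwise, let $\bar z=\sum_{j\notin S}p_jz_j/m'$, which is the minimizing $c$, and put $d_j=z_j-\bar z$. For $p_i>0$, *move $i$* adds $i$ to $S$ and multiplies the other weights by

$$\frac{m'-1}{m'-p_i}=1-\frac{c_i}{m'},\qquad\text{where}\quad c_i=\frac{m'(1-p_i)}{m'-p_i}\in(0,1].$$

The new weights lie in $[0,1]$ and have total $m'-1$. The vector in the first term of $\Psi$ changes by $c_id_i$.

Choose move $i$ with probability $\nu_i=\kappa p_i/c_i$, where $\kappa$ normalizes the sum. Since $\sum_ip_id_i=0$, the change in this vector has mean zero. So the first term grows in expectation by

$$\sum_i\nu_ic_i^2\|d_i\|^2\le\sum_i\nu_i\|d_i\|^2 .$$

The expected new weight of $j$, counted as 0 if $j$ is chosen, is

$$p_j\sum_{i\ne j}\nu_i\Big(1-\frac{c_i}{m'}\Big)=p_j(1-\nu_j)-\kappa p_j\frac{m'-p_j}{m'}=p_j(1-\nu_j)-\nu_j(1-p_j)=p_j-\nu_j .$$

Keeping $c=\bar z$ shows that the second term falls in expectation by at least $\sum_j\nu_j\|d_j\|^2$. Hence some move does not increase $\Psi$, and we find it by trying all moves.

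The remaining weights are always proportional to their initial values and have an integer total. Their bit lengths therefore stay polynomial. ∎

**Theorem 3.** *For any profile and any $m\in\{1,\dots,n\}$, one can find in deterministic polynomial time a team $S$ of size $m$ such that*

$$f(S)\le f(T)+f_0(T)\qquad\text{for all teams $T$ of size }m .$$

*For every $\gamma>0$, the best of these $n$ teams has ratio $1+1/\gamma$ on $\gamma$-noncancelling profiles.*

*Proof.* Minimize $p^TQp+\sum_iq_{ii}p_i$ over $P_m$ and apply Lemma 4. At the indicator vector of $T$, this objective equals $m^2(f(T)+f_0(T))$. This proves the first claim. In a $\gamma$-noncancelling profile we have $f_0(T)\le f(T)/\gamma$, which proves the second. ∎

The algorithm does not need to know $\gamma$. By Theorem 1(d), the coefficient 1 of $f_0(T)$ cannot be lowered unless P = NP. This remains true if the size is free and $f(T)$ is multiplied by an arbitrary constant.

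## 4 Comparison

### 4.1 Heuristics

We consider two heuristics of Fazli et al. (2014). Neither has a constant ratio on 0/1 errors, even if it is run for every team size and the best result is kept.

**Minimum Error** takes the $m$ experts with the least total absolute error. Let $g$ experts have error 1 in a single shared round, and let $g$ others have error 1 in two private rounds each. All other errors are 0. At least half of any team returned comes from the first group, so its SSE is at least $1/4$. The second group has SSE $2/g$. The ratio is thus $\Omega(n)$, whereas Algorithm 1 has ratio $9/5$.

**Max-Weights** minimizes $w^TQw$ over probability vectors and takes the $m$ experts with the largest weights. It also supplies the starting team for the tabu search. Form groups $j=1,\dots,g$, where group $j$ has $2^j$ experts. Each expert has error 1 in one round shared by its group and in one private round, and error 0 elsewhere.

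The objective is strictly convex, so all members of group $j$ receive the same weight $w_j$. Minimizing $\sum_j(4^j+2^j)w_j^2$ subject to $\sum_j2^jw_j=1$ makes $w_j$ proportional to $1/(2^j+1)$. The heuristic therefore fills the groups in order. At least a third of any team it returns lies in one group, so its SSE is at least $1/9$. Taking one expert from each group gives SSE $2/g$. The ratio is thus $\Omega(\log n)$. These experts are equally accurate, so Theorem 2 gives $25/16$.

### 4.2 The effect of the team size

In the reduction of Fazli et al., the error vectors are scaled vertex–edge incidence vectors of a regular graph. Every team's average then has the same coordinate sum, and the average of all experts is a constant vector. By Cauchy–Schwarz, the team of all experts is optimal. Those instances are therefore hard only when the size is prescribed. Theorem 1(b) shows that the free-size problem is also hard, even approximately, for equally accurate experts with 0/1 errors.

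If the size is prescribed, the threshold is $1+1/\gamma$ for all $0<\gamma\le1$. The upper bound is Theorem 3. For $\gamma<1$, the lower bound follows from (4) and (5) with $m=(1+1/r)N$. For $\gamma=1$, it follows from Lemma 1 with $m=N$, and is the factor 2 familiar from congestion games. So, within this family of classes, the freedom to choose the size improves the threshold exactly when negative correlation is excluded.

## 5 Conclusion

We strengthened the NP-hardness of Team Selection to exact approximation thresholds. Unless P = NP, the best ratio is $9/5$ for nonnegatively correlated experts, and $25/16$ if they are also equally accurate. For $\gamma$-noncancelling profiles with $0<\gamma<1$, it is $1+1/\gamma$. The lower bounds come from one Label Cover construction with three choices of anchors. The matching algorithms are deterministic, and each solves $n$ convex quadratic programs.
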